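\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm, bottom=25mm, left=20mm, right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MF}{\mathrm{MF}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{Universality of the singularities of non-negative matrix factorization in Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

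\begin{abstract}
The Bayesian free energy and generalization error of non-negative matrix factorization (NMF) are determined asymptotically by a real log canonical threshold (RLCT) $\lambda$ and its multiplicity $m$.
Without sign constraints these have a closed formula, in which $\lambda$ is a half-integer and $m\leq2$.
We prove that the corresponding problem for NMF contains the problem for all polynomials.
For every polynomial map $f$ on a polytope, we construct in polynomial time a true matrix and an integer $D$ such that NMF has $\lambda=D/2+\lambda_f$ and $m=m_f$.
The true matrix has a strictly positive minimal factorization, its non-negative rank exceeds its rank by only one, and the number of redundant components in the model can be prescribed.
In particular, every rational number modulo $1/2$ occurs, with every multiplicity.
The gap of one is optimal, since the closed formula remains valid when the two ranks agree.
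We also prove that it is NP-hard to approximate $\lambda$ within a factor $H^{1/5}$, where $H$ is the inner dimension, even when a strictly positive true parameter is given.
\end{abstract}

\section{Introduction}\label{sec_intro}

Non-negative matrix factorization (NMF) explains $M\times N$ matrix data by a product $UV$ of two matrices with non-negative entries and inner dimension $H$~\cite{Lee}.
Its Bayesian version~\cite{Cemgil} is a singular statistical model.
In such a model, the role played by the number of parameters in regular statistics is taken by the real log canonical threshold (RLCT) $\lambda$ and its multiplicity $m$~\cite{Watanabe}.
These two numbers give the asymptotics of the marginal likelihood and the generalization error, and they are the input of the singular Bayesian information criterion~\cite{Drton}.

For matrix factorization without sign constraints, Aoyagi and Watanabe~\cite{AW} found $(\lambda,m)$ as an explicit function of $M$, $N$, $H$ and the true rank $r$.
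A series of papers has worked towards the analogous result for NMF, where the non-negative rank $H_0$ of the true matrix also enters~\cite{HW1,HW2,H20,HME}.
The most recent one, by Hayashi, Maeda and Esaki~\cite{HME}, assumes a strictly positive factorization of inner dimension $H_0$.
It describes the singularity at such a factorization, deduces an upper bound for $\lambda$, and finds the exact value when $H=H_0=r$.
It leaves open the exact value in general, and in particular for redundant models.

We show that, under the same assumption, this problem is equivalent to determining the RLCT of an arbitrary polynomial map.
Already for $H_0=r+1$, NMF reproduces the RLCT and the multiplicity of any given polynomial model, up to a known half-integer shift of $\lambda$.
Thus a general formula for NMF would also be a formula for all mixture models, graphical models and neural networks with polynomial singularities.
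The singularities responsible lie on the boundary of the parameter set, and they dominate although the true parameter is in the interior.
We also show that even the order of magnitude of $\lambda$ cannot be computed efficiently unless $\mathrm{P}=\mathrm{NP}$.

Section~\ref{sec_frame} recalls the facts that we need from Bayesian theory.
The Main Theorem is stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
Section~\ref{sec_discuss} treats its sharpness and the hardness results, and Section~\ref{sec_conc} is the conclusion.

\section{Bayesian inference framework}\label{sec_frame}

Let $X_1,\ldots,X_n$ be independent samples from a distribution $q$, which is realized by a model $p(x|w)$ with a compact parameter set $\Omega\subset\R^d$.
Throughout the paper the prior $\varphi$ is smooth and positive on $\Omega$.
The free energy is
\[
F_n=-\log\int_\Omega\prod_{i=1}^n p(X_i|w)\varphi(w)\,dw,
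\]
and the generalization error $G_n$ is the Kullback--Leibler divergence from $q$ to the posterior predictive distribution.

We consider models for which $\Omega$ is a polytope with non-empty interior, and $\mathrm{KL}(q\,|\,p(\cdot|w))$ lies between two positive multiples of $\lVert f(w)\rVert^2$ for a polynomial map $f\not\equiv0$.
The function
\[
\zeta(z)=\int_\Omega\lVert f(w)\rVert^{2z}\varphi(w)\,dw
\]
extends meromorphically to $\mathbb{C}$.
If its largest pole is $-\lambda_f$ and has order $m_f$, we call $\lambda_f$ the RLCT of $f$ and $m_f$ its multiplicity.
Under the standard assumptions of singular learning theory~\cite{Watanabe},
\begin{align}
F_n&=nS_n+\lambda_f\log n-(m_f-1)\log\log n+O_p(1),\label{eq_F}\\
\mathbb{E}[G_n]&=\lambda_f/n+o(1/n),\label{eq_G}
\end{align}
where $S_n$ is the empirical entropy.

Our proofs use only the following characterization~\cite[Theorem 7.1]{Watanabe}.
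Let $|\cdot|$ denote the largest absolute value of an entry of a vector or matrix.
Then, as $\eps\to0$,
\begin{equation}\label{eq_vol}
\vol\{w\in\Omega: |f(w)|\leq\eps\}\asymp\eps^{2\lambda_f}\bigl(\log(1/\eps)\bigr)^{m_f-1}.
\end{equation}
Here $\asymp$ means that the ratio stays between two positive constants.
Considering a small ball around a zero of $f$ gives $2\lambda_f\leq d$.

\section{Main Theorem}\label{sec_main}

A matrix is called \emph{positive} if all its entries are strictly positive, and a factorization is positive if both factors are.
Let $W_0$ be a non-negative $M\times N$ matrix of rank $r$.
Its non-negative rank $H_0$ is the least inner dimension of a non-negative factorization of $W_0$.
We call $W_0$ \emph{admissible} if it has a positive factorization of inner dimension $H_0$.
This is the assumption made in~\cite{HME}.

\begin{defi}[RLCT of NMF~\cite{HW1,HME}]
Let $H\geq H_0$, let $K>0$ satisfy $K^2>|W_0|$, and put $\Theta=[0,K]^{M\times H}\times[0,K]^{H\times N}$.
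The RLCT $\lambda$ and the multiplicity $m$ of NMF are those of the map $(U,V)\mapsto UV-W_0$ on $\Theta$.
\end{defi}

The pair $(\lambda,m)$ does not depend on $K$, by Lemma~\ref{lem_basic} below.
In statements about running time, polytopes are given by inequalities, and polynomials by lists of monomials with exponents in unary.

\begin{thm}[Main Theorem]\label{thm_main}
Let $\Omega\subset\R^d$ be a polytope with non-empty interior, let $f\not\equiv0$ be a real polynomial map with a zero in $\Omega$, and let $k\geq0$ be an integer.
There are positive matrices $U_0,V_0$ and an integer $D$ with the following properties.
\begin{enumerate}
\item If $r$ is the rank of $W_0=U_0V_0$, then its non-negative rank is $H_0=r+1$, and this is the inner dimension of $(U_0,V_0)$. In particular, $W_0$ is admissible.
\item NMF with true matrix $W_0$ and inner dimension $H=H_0+k$ has
\[
\lambda=\frac D2+\lambda_f,\qquad m=m_f .
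\]
\item The integer $D$ is given by the counting formula~\eqref{eq_D}. If $f$ and $\Omega$ are rational, then $U_0$ and $V_0$ can be chosen with integer entries, and $(U_0,V_0,D)$ can be computed in time polynomial in $k$ and the length of $(f,\Omega)$.
\end{enumerate}
\end{thm}

NMF is itself given by a polynomial map on a polytope.
Hence computing $(\lambda,m)$ for admissible matrices with $H_0=r+1$ is polynomial-time equivalent to computing $(\lambda_f,m_f)$ in general.
Possible choices of $f$ include all discrete models with a polynomial parametrization and a positive true distribution~\cite{Lin}.
They also include the Vandermonde matrix-type singularities of three-layer neural networks and normal mixtures~\cite{AN}.

\begin{cor}[Possible values]\label{cor_values}
For every rational number $\rho$ and all integers $m\geq1$ and $k\geq0$, there is an admissible integer matrix with $H_0=r+1$ such that NMF with $H=H_0+k$ has $\lambda\in\rho+\frac12\mathbb{Z}$ and multiplicity $m$.
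\end{cor}

\begin{cor}[Free energy and generalization error]\label{cor_bayes}
In the setting of Theorem~\ref{thm_main}, suppose that the divergence of the NMF model lies between two positive multiples of $\lVert UV-W_0\rVert^2$, as it does for Gaussian noise.
Under the assumptions of~\eqref{eq_F} and~\eqref{eq_G},
\begin{align*}
F_n&=nS_n+\Bigl(\frac D2+\lambda_f\Bigr)\log n-(m_f-1)\log\log n+O_p(1),\\
\mathbb{E}[G_n]&=\frac{D}{2n}+\frac{\lambda_f}{n}+o\Bigl(\frac1n\Bigr).
\end{align*}
\end{cor}

Thus NMF learns $W_0$ at the same rate as the product of the model $f$ and a regular model with $D$ parameters.

We now compare the theorem with earlier work.
For positive priors, all exact values of the RLCT in~\cite{AW,HW1,HW2,H20,HME} are half-integers.
The normal form of~\cite{HME} explains this at interior points, where the singularity consists of linear coordinates and one unconstrained matrix product.
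Corollary~\ref{cor_values} shows that no such description extends to the boundary.

Universality theorems go back to Mn\"ev~\cite{Mnev}, and Vakil~\cite{Vakil} proved versions for singularities of moduli spaces.
The closest result to ours is due to Shitov~\cite{Shitov}; see~\cite{DHM} for a geometric proof.
He showed that the zero set of any polynomial in a cube is rationally equivalent to a set of non-negative factorizations.
This concerns exact factorizations as a set, and that set does not determine the RLCT, since $f$ and $f^2$ have the same zeros.
Moreover, his matrices have many zero entries and are not admissible.
We have to control the volume of all approximate factorizations, in the presence of positive exact ones.

Our construction uses several known ideas.
Factorizations with $\rank V=r$ correspond to nested polytopes~\cite{Cohen,Vavasis,GG}.
Arrays of variables with equations along rows and columns appear in~\cite{DHM}.
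Krone and Kubjas~\cite{KK} developed the infinitesimal rigidity of non-negative factorizations, and made locally rigid factorizations globally rigid by adding positive rows and columns.
We prove a quantitative rigidity relative to a curved family of factorizations.
We then arrange that it holds when $\rank V=r$ and fails when $\rank V=r+1$.

\section{Proof of the Main Theorem}\label{sec_proof}

Inequalities between matrices are entrywise.
We write $e_v$ for unit column vectors, $\one_S$ for the indicator column of a set $S$, and $\one$ and $J$ for the all-ones vector and square matrix.
The \emph{terms} of a product $UV$ are the products of a column of $U$ with the corresponding row of $V$.
A \emph{zero} is a point of $\Theta$ with $UV=W_0$, and
\[
\Theta_\eps=\{(U,V)\in\Theta:|UV-W_0|\leq\eps\}.
\]
The letter $C$ denotes constants that may depend on everything except $\eps$.
We use the following case of Hoffman's error bound.

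\begin{thm}[Hoffman~\cite{Hoffman}]\label{thm_hoffman}
For each real matrix $T$ there is a constant $C_T$ such that, whenever the set $\{u'\geq0:u'T=a\}$ is non-empty, every $u\geq0$ is within distance $C_T|uT-a|$ of it.
\end{thm}

We state all lemmas first and prove them afterwards.
The first two are elementary.

\begin{lem}\label{lem_basic}
\begin{enumerate}
\item The pair $(\lambda,m)$ is independent of $K$, and does not change when $W_0$ is multiplied by a positive number.
\item If all zeros in a compact set $\mathcal{C}\subset\Theta$ have $\rank V\geq b$, then $\vol(\mathcal{C}\cap\Theta_\eps)\leq C\eps^{Mb}$. In particular, $2\lambda\geq Mb$ if this holds for $\mathcal{C}=\Theta$.
\item If some positive factorization of $W_0$ of inner dimension $H$ has $\rank V\leq b$, then $2\lambda\leq Mb+HN$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem_quad}
From $(f,\Omega)$ one can construct finitely many polynomials $g$ of degree at most two in $s\geq d$ variables, in polynomial time for rational data, such that the sets
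\[
\cX_\eps=\{x\in\R^s: g(x)\geq-\eps\text{ for all }g\}
\]
lie in $[-2,2]^s$ for small $\eps$ and have the following property.
If $f$ has no zero in $\Omega$, then $\cX_0=\emptyset$. Otherwise
\begin{equation}\label{eq_volX}
\vol(\cX_\eps)\asymp\eps^{s-d+2\lambda_f}\bigl(\log(1/\eps)\bigr)^{m_f-1}.
\end{equation}
\end{lem}

The remaining lemmas concern the matrix $W_0$, which we construct in three steps.

\medskip\noindent\textbf{A triangular matrix that computes products.}
Let $\cI$ be the ordered set of $\nu=s^2+2s+4$ symbols
\[
0,\quad\alpha,\quad\beta,\quad 1,\ldots,s,\quad 1',\ldots,s',\quad (i,j)\ \ (1\leq i,j\leq s),\quad\infty .
\]
For $x\in\R^s$, let $P=P(x)$ be the upper triangular $\cI\times\cI$ matrix with unit diagonal and
\begin{equation}\label{eq_P}
P_{\alpha,i}=P_{\alpha,i'}=P_{\beta,i'}=x_i,\qquad
P_{\beta,(i,j)}=P_{i,(i,j)}=x_j,\qquad
P_{\alpha,(i,j)}=x_ix_j .
\end{equation}
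The other off-diagonal positions outside row $0$ and column $\infty$ are called \emph{empty}, and contain $0$.
We choose $P_{0,v}$, for $v\neq0,\infty$, so that column $v$ has sum $1$.
We then choose column $\infty$ so that all rows have sum $1$.
It follows that column $\infty$ has sum $1$ too.

The inverse $Q=Q(x)$ of $P(x)$ also has unit diagonal and all row and column sums equal to $1$.
Inverting the block indexed by $\cI\setminus\{0,\infty\}$ gives
\[
Q_{\alpha,i'}=Q_{\beta,i'}=-x_i,\qquad Q_{\beta,(i,j)}=Q_{i,(i,j)}=-x_j,\qquad Q_{\alpha,(i,j)}=0 .
\]
We record these identities as pairs consisting of an index and a vector $\ell\in\R^{\cI}$.
\begin{itemize}
\item The \emph{row relations} $(F,\ell)$ are $(\alpha,e_i-e_{i'})$, $(\beta,e_{j'}-e_{(i,j)})$, the pairs $(F,e_v)$ for all empty positions $(F,v)$, and the pairs $(F,\mathbf{0})$ for all $F\in\cI$.
They satisfy $\ell_F=0$ and $e_F^\top P(x)\ell=0$.
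\item The \emph{column relations} $(v,\ell)$ are $(i',e_\alpha-e_\beta)$, $((i,j),e_\beta-e_i)$, $((i,j),e_\alpha)$, and the pairs $(v,\mathbf{0})$ for all $v\in\cI$.
They satisfy $\ell_v=0$ and $\ell^\top Q(x)e_v=0$.
\end{itemize}
Row $\alpha$ of $P(x)$ contains $1$, all $x_i$ and all $x_ix_j$.
Hence the coefficients of each polynomial $g$ form a vector $\ell_g\in\R^{\cI}$ with $e_\alpha^\top P(x)\ell_g=g(x)$.

\medskip\noindent\textbf{A reference matrix.}
Take sets $\Gamma_+$ and $\Gamma_-$ with $k+2$ and $2$ elements, and two more symbols $+$ and $-$.
Put $\Gamma=\Gamma_+\sqcup\Gamma_-$ and $\cV=\cI\sqcup\{+,-\}\sqcup\Gamma$.
Let $\cF$ be the family of the following subsets of $\cV$: the singletons in $\cI\sqcup\{+,-\}$, which we identify with their elements, and the edges of the complete bipartite graph between $\Gamma_+$ and $\Gamma_-$.
No member of $\cF$ contains another.

Let $T$ be the $\cF\times\cV$ matrix with rows $T_F=\one_F^\top$.
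Its row space is
\[
L=\{a:a\kappa=0\},\qquad\kappa=\one_{\Gamma_+}-\one_{\Gamma_-}.
\]
We put
\[
r=\dim L=\#\cV-1=\nu+k+5,\qquad H=\#\cF=r+1+k .
\]
Geometrically, $T$ is the slack matrix of an iterated pyramid over a bipyramid, with $r+1$ vertices and $H$ facets.

We extend vectors in $\R^{\cI}$ by zeros to $\R^{\cV}$, and we extend $P(x)$ and $Q(x)$ by an identity block.
Fix $v_F\in F$ for each $F\in\cF$.
Let $\cG$ be the affine space of $\cF\times\cV$ matrices $G$ with rows in $L$ and $G_{F,v_F}=1$ for all $F$.
It has dimension $H(r-1)$ and contains
\[
G(x)=TP(x).
\]

\medskip\noindent\textbf{The true matrix.}
From now on, $O(t)$ denotes a quantity bounded in absolute value by $H^ct$, where $c$ is an absolute constant.
We put $\delta=H^{-c_1}$ and $\gamma=H^{-c_2}$.
Here $c_1$ is a sufficiently large absolute integer, chosen after the constants in $O(\cdot)$, and $c_2\geq2c_1$ is chosen in the proof of Lemma~\ref{lem_pos}.
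After replacing each $g(x)$ by a small positive multiple of $g(2x/\delta^2)$, we may assume that
\[
|\ell_g|\leq\gamma,\qquad \cX_\eps\subset[-\delta^2,\delta^2]^s\quad\text{for small }\eps .
\]
This does not affect~\eqref{eq_volX}.

A pair $(F,v)\in\cF\times\cV$ with $v\notin F$ is called \emph{inner} if $F,v\in\cI$, \emph{special} if $F\in\{+,-\}$ and $v\in\Gamma$, and \emph{ordinary} otherwise.
Put
\[
\bar a_v=\sum_{F\not\ni v}T_F,\qquad
\bar b_F=\one_{\cV\setminus F}\quad(F\neq+,-),\qquad
\bar b_\pm=\one_{\cV\setminus\{\pm\}}+\one_{\Gamma_\pm}.
\]
The entry of $\bar a_v$ at $v$ is $0$, and its other entries are at least $1$.
Let $A$ be the matrix with the following rows, and $B$ the matrix with the following columns.
\[
\begin{array}{lll}
\text{(R1)}& T_F+\delta\sum_{F'\in\cF}T_{F'} & F\in\cF,\\
\text{(R2)}& T_F+\delta\bar a_v & (F,v)\text{ ordinary},\\
\text{(R3)}& T_++T_-+\delta\bar a_v & v\in\Gamma,\\
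\text{(R4)}& \bar a_v+\ell^\top/2\ \text{ and }\ \bar a_v-\ell^\top/2\quad & (v,\ell)\text{ a column relation},\\[6pt]
\text{(C1)}& e_v+\delta\one & v\in\cV,\\
\text{(C2)}& e_v+\delta\bar b_F & (F,v)\text{ ordinary},\\
\text{(C3)}& e_v+\bar b_F & (F,v)\text{ special},\\
\text{(C4)}& \bar b_F+\ell/2\ \text{ and }\ \bar b_F-\ell/2 & (F,\ell)\text{ a row relation},\\
\text{(C5)}& \bar b_\alpha+\ell_g & \text{each polynomial }g .
\end{array}
\]
Let $M_1$ and $N$ be the numbers of these rows and columns.
We append copies of one row of type (R1) until $A$ has
\begin{equation}\label{eq_M}
M>H(M_1+N)
\end{equation}
rows, and we set $W_0=AB$.

A row of type (R2)--(R4) is said to be \emph{attached} to its index $v$.
A column of type (C2)--(C5) is attached to its index $F$, where $F=\alpha$ for (C5).
The following facts can be read off from the definitions.
\begin{itemize}
\item[(P1)] A row of $A$ attached to $v$ is a combination of all $T_F$ with $F\not\ni v$, with positive coefficients, and so vanishes at $v$. All other entries of $A$ are at least $\delta$.
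\item[(P2)] If a column $b$ of $B$ is not attached to $F$, then $T_Fb\geq\delta$.
\item[(P3)] If a row $a$ is attached to $v$, then $aQ(x)e_v=0$.
\item[(P4)] If a column $b$ is attached to $F$, then $G(x)_Fb=0$, except that $G(x)_\alpha b=g(x)$ for (C5).
\end{itemize}
Facts (P3) and (P4) use the relations, and that the off-diagonal entries in any column of $Q(x)$ or row of $P(x)$ sum to zero.
If $|x|\leq\delta^2$, then $P(x)$ and $Q(x)$ equal $I+O(\delta^2)$.
Hence (P1)--(P4) give, for small $\eps\geq0$,
\begin{equation}\label{eq_feasible}
AQ(x)\geq0,\qquad G(x)B\geq-\eps\qquad\text{for all }x\in\cX_\eps .
\end{equation}

\begin{lem}\label{lem_pos}
The matrix $W_0$ has rank $r$ and a positive factorization of inner dimension $r+1$.
For rational data, this factorization can be computed in polynomial time.
\end{lem}

\begin{lem}\label{lem_local}
Let $W_0=UV$ be a non-negative factorization with at most $H$ terms and $\rank V=r$.
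Then it has exactly $H$ terms.
After permuting them and rescaling their two factors, we have $V=GB$ and $UG=A$ for some $G\in\cG$ with $G=T+O(\delta)$.
\end{lem}

\begin{lem}\label{lem_rigid}
Let $G\in\cG$ with $G=T+O(\delta)$, let $0\leq\eps\leq\delta$, and let $U\geq0$ satisfy $|UG-A|\leq\eps$.
\begin{enumerate}
\item The $H$ rows of $U$ corresponding to {\rm(R1)} form a matrix $I+O(\delta)$.
\item Suppose also that $GB\geq-\eps$, and put $x=(G_{\alpha,1},\ldots,G_{\alpha,s})$. Then $G=G(x)+O(\eps)$, and $g(x)\geq-O(\eps)$ for all $g$.
\end{enumerate}
\end{lem}

The lemmas fit together as follows.
Lemmas~\ref{lem_pos} and~\ref{lem_local} determine $r$ and $H_0$.
Lemmas~\ref{lem_local} and~\ref{lem_rigid} show that, near the zeros with $\rank V=r$, the set $\Theta_\eps$ is a tube over $\cX_\eps$, whose volume is given by Lemma~\ref{lem_quad}.
Lemma~\ref{lem_basic} and~\eqref{eq_M} make all other zeros negligible.

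\begin{proof}[{\bf Proof of Lemma~\ref{lem_basic}}]
(1) In a non-negative factorization of $W_0$, each term $uv^\top$ satisfies $|u||v|\leq|W_0|<K^2$.
So a rescaling $(U,V)\mapsto(U\Lambda,\Lambda^{-1}V)$, with $\Lambda$ positive diagonal, makes all entries smaller than $K$.
This linear map preserves $UV$.
By compactness, for small $\eps$, the set $\Theta_\eps$ for any larger value of $K$ is covered by finitely many fixed linear images of $\Theta_\eps$ for $K$.
Now apply~\eqref{eq_vol}.
Multiplying $W_0$ by $t^2$ amounts to multiplying $U$, $V$ and $K$ by $t$.

(2) By compactness, the $b$-th singular value of $V$ is bounded below on $\mathcal{C}\cap\Theta_\eps$ for small $\eps$.
For fixed $V$, each of the $M$ rows of $U$ is therefore confined to a set of volume at most $C\eps^b$.

(3) By (1), we may assume that the factorization $(U,V)$ is interior to $\Theta$.
Move each row of $U$ within a small fixed ball in the left kernel of $V$, and then move all entries of $U$ and $V$ by at most $\eps$.
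This gives a subset of $\Theta_{C\eps}$ of volume at least $\eps^{Mb+HN}/C$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_quad}}]
After scaling, assume that $\Omega\subset[-1,1]^d$.
Build each monomial of $f$ by multiplying one variable at a time, and introduce a new variable for each product.
This gives variables $x=(w,y)$ and residuals $\eta_j=y_j-x_{j_1}x_{j_2}$, where $x_{j_1}$ and $x_{j_2}$ precede $y_j$.
It also gives an affine map $\tilde f(x)$ that equals $f(w)$ when $\eta=0$.
Let the polynomials $g$ be $\pm\eta_j$, the components of $\pm\tilde f$, and the affine functions whose non-negativity defines $\Omega$.
Then $\cX_0$ is in bijection with the zeros of $f$ in $\Omega$.

If $x\in\cX_\eps$, then $w$ lies in the dilate of $\Omega$ by a factor $1+C\eps$ about an interior point.
Also $|\eta|\leq\eps$, so that $|f(w)|\leq C\eps$, and $|x|\leq2$ for small $\eps$.
Undoing the dilation changes $f$ by at most $C\eps$, and volumes by a bounded factor.
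Conversely, $x\in\cX_\eps$ whenever $w\in\Omega$ and $|f(w)|,|\eta|\leq\eps/C$.
The map $(w,y)\mapsto(w,\eta)$ is a bijection with Jacobian $1$, so~\eqref{eq_volX} follows from~\eqref{eq_vol}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_pos}}]
The rows of $A$ lie in $L$, and those of type (R1) form the matrix $(I+\delta J)T$ and span $L$.
The columns (C1) form the invertible matrix $I+\delta J$.
Hence $B$ has full row rank, and $W_0$ has rank $r$ and row space $LB$.

Suppose first that all $\ell_g$ are zero, so that $A,B\geq0$.
We apply three changes of basis $(A,B)\mapsto(AR,R^{-1}B)$.
Each has a parameter $t_i>0$, chosen so small that positive entries remain positive.

First put $y=\one_{\Gamma_+}/(k+2)-\one_{\Gamma_-}/2$ and take $R=I+t_1(e_--e_+)y^\top$.
Rows and columns change by
\[
a\mapsto a+t_1(a_--a_+)y^\top,\qquad b\mapsto b+t_1(y^\top b)(e_+-e_-).
\]
Only the entries of $a$ in $\Gamma$ can change.
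A row with a zero in $\Gamma$ is of type (R3), or of type (R2) with $F\neq+,-$.
Such a row has $a_+=a_-$, so the zero pattern of $A$ is preserved.
A column with a zero at $\pm$ is of type (C2) with $F=\pm$ and $v\notin\Gamma$, or of type (C3).
Since $y^\top\bar b_\pm=\pm1$, we have $\pm y^\top b=\delta$ in the first case and $\pm y^\top b\geq1/2$ in the second.
Thus the rows $+$ and $-$ of $B$ become positive, and the other rows do not change.

Next take $R=I+t_2(e_++e_-)\one^\top$.
This adds $t_2(a_++a_-)$ to every entry of $a$.
Each row has at most one zero, so $A$ becomes positive.
Only the positive rows $+$ and $-$ of $B$ change.
Finally take $R=(I+t_3J)^{-1}$, which makes $B$ positive.

Initially all positive entries lie between $\delta$ and $O(1)$.
So $t_1,t_2,t_3$ can be taken successively as fixed negative powers of $H$, and at the end all entries exceed a fixed negative power of $H$.
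If $c_2$ is large enough, the same changes of basis therefore give positive factors whenever $|\ell_g|\leq\gamma$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_local}}]
Since $\rank V=r$, the row space of $V$ is $LB$.
So $V=GB$ for a matrix $G$ with rows in $L$, and $UG=A$ because $B$ has full row rank.
Let $U'$ consist of the rows (R1) of $U$, and let $V'=G(I+\delta J)\geq0$ consist of the columns (C1) of $V$.
Discard the terms whose row of $G$ is zero, and rescale the others so that each row of $V'$ has sum $1$.
Then
\[
G=V'+O(\delta),\qquad V'\kappa=O(\delta),\qquad U'V'=T+O(\delta).
\]
Fix $F\in\cF$.
Row $F$ of $U'$ has sum at least $1/2$, so $U'_{F,h}\geq1/(2H)$ for some $h$.
By non-negativity, row $h$ of $V'$ is $O(\delta)$ outside $F$.
If $F$ is an edge, its two entries in $F$ differ by $O(\delta)$, because $V'\kappa=O(\delta)$.
In all cases this row equals $T_F/\#F+O(\delta)$.
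Different sets $F$ therefore give different indices $h$, so there are exactly $H$ terms.
Label them by $\cF$, and rescale so that $G_{F,v_F}=1$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_rigid}}]
Let $a$ be a row of $A$ and $u$ the corresponding row of $U$.
Since $u\geq0$ and $G\one\geq1/2$, we have $u=O(1)$, and hence $uT=a+O(\delta)$.
Suppose that $a$ is of type (R1) or (R2), so that $a=T_F+O(\delta)$.
Each $F'\neq F$ contains some $v'\notin F$, and $0\leq u_{F'}\leq(uT)_{v'}=O(\delta)$.
The same argument applies to (R3).
Moreover, $(uT)_j=u_j$ for $j\in\cI$.
Thus
\begin{equation}\label{eq_u}
\begin{aligned}
u&=e_F^\top+O(\delta)&&\text{for (R1) and (R2)},\\
u&=e_+^\top+e_-^\top+O(\delta)&&\text{for (R3)},\\
u_j&=a_j+O(\delta)\quad(j\in\cI)&&\text{for (R4)}.
\end{aligned}
\end{equation}
This proves (1).

For (2), put $E=G-G(x)$ and $\omega=\eps+\delta|E|$.
We have $x=O(\delta)$, so $Q(x)=I+O(\delta)$.
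If $a$ is attached to $v$, then (P3) and $G(x)Q(x)=T$ give
\[
0=aQ(x)e_v=uGQ(x)e_v+O(\eps)=uTe_v+uEe_v+O(\omega).
\]
Here $uTe_v\geq0$.
Together with (P4), this yields
\begin{align}
uEe_v&\leq O(\omega)&&\text{if $a$ is attached to $v$},\label{eq_up}\\
E_Fb&\geq-\eps&&\text{if $b$ is of type (C2)--(C4) and attached to $F$}.\label{eq_low}
\end{align}
We deduce that $E=O(\omega)$.

\emph{Ordinary pairs.}
By~\eqref{eq_u} and~\eqref{eq_up}, the row (R2) gives $E_{F,v}\leq O(\omega)$.
By~\eqref{eq_low}, the column (C2) gives $E_{F,v}\geq-O(\omega)$.

\emph{Special pairs.}
Put $\xi_\pm=\sum_{v\in\Gamma_+}E_{\pm,v}$.
Since $E\kappa=0$, this also equals $\sum_{v\in\Gamma_-}E_{\pm,v}$.
Using the bound for ordinary pairs, (R3) and (C3) give
\begin{equation}\label{eq_special}
E_{+,v}+E_{-,v}\leq O(\omega),\qquad E_{\pm,v}+3\xi_\pm\geq-O(\omega)\qquad(v\in\Gamma).
\end{equation}
Summing over the two elements of $\Gamma_-$, we get $\xi_++\xi_-\leq O(\omega)$ and $7\xi_\pm\geq-O(\omega)$.
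Hence $\xi_\pm=O(\omega)$, and then~\eqref{eq_special} gives $E_{\pm,v}=O(\omega)$.

\emph{Inner pairs.}
The $\cI\times\cI$ block of $E$ has zero diagonal.
Let $\sigma_v$ be its column sums and $\tau_F$ its row sums.
Using the bound for ordinary pairs again, (R4) and (C4) give
\begin{equation}\label{eq_inner}
\sigma_v+\tfrac12\Bigl|\sum_{j\in\cI}\ell_jE_{j,v}\Bigr|\leq O(\omega),\qquad
\tau_F-\tfrac12|E_F\ell|\geq-O(\omega),
\end{equation}
for all column relations $(v,\ell)$ and all row relations $(F,\ell)$, respectively.
In particular, $\sigma_v\leq O(\omega)$ and $\tau_F\geq-O(\omega)$ for all $v,F\in\cI$.
Since $\sum_v\sigma_v=\sum_F\tau_F$, all $\sigma_v$ and $\tau_F$ are $O(\omega)$.
Hence so are the absolute values in~\eqref{eq_inner}.

This bounds the entries at the empty positions and at $(\alpha,(i,j))$.
It also shows that consecutive members of the list
\[
E_{\alpha,j},\quad E_{\alpha,j'},\quad E_{\beta,j'},\quad E_{\beta,(i,j)},\quad E_{i,(i,j)}
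\]
differ by $O(\omega)$.
The first member is zero by the choice of $x$, so all of them are $O(\omega)$.
The column sums now bound $E_{0,v}$ for $v\neq\infty$, and the row sums then bound column $\infty$.

\emph{Pairs with $v\in F$.}
We have $E_{F,v_F}=0$.
If $F$ is an edge, its other entry is $O(\omega)$, because $E_F\kappa=0$.

We have shown that $|E|\leq O(\eps)+O(\delta)|E|$.
By the choice of $\delta$, it follows that $E=O(\eps)$.
Finally, for a column $b$ of type (C5), we have $g(x)=G_\alpha b-E_\alpha b\geq-O(\eps)$.
\end{proof}

\begin{proof}[{\bf Proof of the Main Theorem}]
By Lemma~\ref{lem_pos}, $W_0$ has rank $r$ and a positive factorization $U_0V_0$ with $r+1$ terms.
A non-negative factorization with $r$ terms would have $\rank V=r$, which Lemma~\ref{lem_local} excludes because $r<H$.
This proves (1).

\emph{The tube.}
For a row $a$ of $A$, put $\Delta_a=\{u\geq0:uT=a\}$.
If $a$ is attached to $v$, then by (P1) the dimension of this polytope is the number of independent linear relations among the $T_F$ with $F\not\ni v$.
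For type (R1), it is the number of independent relations among all $T_F$.
These numbers count independent cycles in complete bipartite graphs.
Hence $\dim\Delta_a$ equals $k$ if $a$ is attached to an element of $\Gamma_+$, equals $0$ if $a$ is attached to an element of $\Gamma_-$, and equals $k+1=H-r$ otherwise.
Define
\begin{equation}\label{eq_D}
D=H(M+N-1)-d-\sum_a\dim\Delta_a ,
\end{equation}
where the sum runs over the $M$ rows of $A$.

Let $\eps$ be small and $x\in\cX_\eps$.
The row $aQ(x)$ is non-negative by~\eqref{eq_feasible}.
It differs from $a$ only in the coordinates $\cI$, on which $T$ is an identity block.
Therefore
\[
\Delta_a(x)=\{u\geq0:uG(x)=a\}=\{u\geq0:uT=aQ(x)\}
\]
is a translate of $\Delta_a$.

Choose a linear complement $L'$ of $LB$ in $\R^N$, and use the coordinates $(\tilde U,\Lambda,x,E,Y)$ defined by
\begin{equation}\label{eq_coord}
U=\tilde U\Lambda^{-1},\qquad V=\Lambda(GB+Y),\qquad G=G(x)+E\in\cG .
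\end{equation}
Here $\Lambda$ is a positive diagonal matrix, the rows of $Y$ lie in $L'$, and $E_{\alpha,i}=0$ for $1\leq i\leq s$.
The matrices $E$ and $Y$ range over linear spaces of dimensions $H(r-1)-s$ and $H(N-r)$.
The map~\eqref{eq_coord} is a diffeomorphism onto an open set of real pairs $(U,V)$, so it changes volumes on compact sets by bounded factors.

Let $\cM_\eps$ be the set of real pairs~\eqref{eq_coord} such that $\Lambda$ lies in a fixed compact box, $x\in\cX_\eps$, $|E|\leq\eps$, $|Y|\leq\eps$, and each row of $\tilde U$ is within distance $\eps$ of the corresponding $\Delta_a(x)$.
For any box with non-empty interior, Fubini's theorem and~\eqref{eq_volX} give
\begin{equation}\label{eq_tube}
\begin{aligned}
\vol(\cM_\eps)&\asymp\vol(\cX_\eps)\,\eps^{H(r-1)-s}\,\eps^{H(N-r)}\prod_a\eps^{H-\dim\Delta_a}\\
&\asymp\eps^{D+2\lambda_f}\bigl(\log(1/\eps)\bigr)^{m_f-1}.
\end{aligned}
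\end{equation}
We show that $\vol(\Theta_\eps)$ has the same order.

\emph{Lower bound.}
By~\eqref{eq_feasible}, every $(U,V)\in\cM_\eps$ satisfies $U\geq-C\eps$, $V\geq-C\eps$ and $|UV-W_0|\leq C\eps$.
Add $C\eps$ to all entries of $U$ and $V$.
This translation preserves volume and makes both factors non-negative.
By Lemma~\ref{lem_basic}(1) we may take $K$ large, and then the translate of $\cM_\eps$ lies in $\Theta_{C'\eps}$ for a constant $C'$.

\emph{Upper bound.}
Every zero has $\rank V\geq r$, so the zeros with $\rank V=r$ form a compact set.
Take one of them.
By Lemma~\ref{lem_local}, after a permutation of the terms, it has a neighborhood on which~\eqref{eq_coord} applies, $\Lambda$ stays in a compact box, and $G=T+O(\delta)$.
Let $(U,V)\in\Theta_\eps$ lie in this neighborhood.
In the identity
\[
UV-W_0=(\tilde UG-A)B+\tilde UY,
\]
the two summands have rows in the complementary spaces $LB$ and $L'$.
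Since $B$ has full row rank, we obtain $|\tilde UG-A|\leq C\eps$ and $|\tilde UY|\leq C\eps$.

For small $\eps$, Lemma~\ref{lem_rigid}(1) now gives $|Y|\leq C\eps$.
Since $V\geq0$, it follows that $GB\geq-C\eps$.
By Lemma~\ref{lem_rigid}(2), $|E|\leq C\eps$ and $x\in\cX_{C\eps}$.
Thus each row $u$ of $\tilde U$ satisfies $|uT-aQ(x)|\leq C\eps$.
By Theorem~\ref{thm_hoffman}, it is within distance $C\eps$ of $\Delta_a(x)$.
Hence $(U,V)\in\cM_{C\eps}$.

Finitely many such open neighborhoods cover the zeros with $\rank V=r$.
By Lemma~\ref{lem_basic}(2), the part of $\Theta_\eps$ outside them has volume at most $C\eps^{M(r+1)}$.
Each appended row has $H-\dim\Delta_a=r$.
So $2\lambda_f\leq d$ and~\eqref{eq_M} give
\begin{equation}\label{eq_dom}
D+2\lambda_f\leq Mr+H(M_1+N)<M(r+1),
\end{equation}
and this part is negligible compared with~\eqref{eq_tube}.
Statement (2) now follows from~\eqref{eq_vol}.

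For (3), take the least $M$ allowed by~\eqref{eq_M}.
All matrices in the construction have polynomial size, and their entries have polynomial length.
By Lemma~\ref{lem_basic}(1), we may clear the denominators of $U_0$ and $V_0$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor_values}}]
Choose positive integers $a,b$ with $a/(4b)\in\rho+\mathbb{Z}$.
Let $f(w_1,\ldots,w_m)=\prod_{i=1}^m\lVert w_i\rVert^{2b}$, where $w_i\in[-1,1]^a$.
For the uniform prior, $\zeta(z)$ is a constant times the $m$-th power of $\int_{[-1,1]^a}\lVert w\rVert^{4bz}dw$.
The largest pole of this integral is simple and lies at $-a/(4b)$.
So $(\lambda_f,m_f)=(a/(4b),m)$, and the Main Theorem applies.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor_bayes}}]
Apply~\eqref{eq_F} and~\eqref{eq_G} to the map $UV-W_0$, whose RLCT and multiplicity are given by the Main Theorem.
\end{proof}

\section{Discussion}\label{sec_discuss}

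\subsection{The gap between the two ranks and the conjecture of Hayashi and Watanabe}

Let $\lambda_{\MF}=\lambda_{\MF}(M,N,H,r)$ be the RLCT of unconstrained matrix factorization, computed in~\cite{AW}.
It is the minimum of the local RLCTs over all real factorizations of $W_0$, so $\lambda\geq\lambda_{\MF}$.
The first part of~\cite[Conjecture V.1]{HW2} predicts equality when $H_0=r$, and the case $H=r$ is proved in~\cite{HME}.
The general case has a short proof, which we include because it shows that the gap $H_0-r=1$ in the Main Theorem is optimal.
A related reduction for latent Dirichlet allocation appears in~\cite{H21}.

\begin{prop}\label{prop_gap0}
If $W_0$ is admissible and $H_0=r$, then $\lambda=\lambda_{\MF}$ for every $H\geq r$.
\end{prop}

\begin{proof}
Let $U_0V_0$ be a positive factorization with $r$ terms.
Splitting one term into equal parts gives a positive factorization $(U_1,V_1)$ with $H$ terms, in which both factors have rank $r$.
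We may assume that it is interior to $\Theta$.

The group $\mathrm{GL}(H)$ acts linearly by $(U,V)\mapsto(UR,R^{-1}V)$ and preserves $UV$.
Let $UV=W_0$ be any real factorization.
Choose a complement $E_1$ of $\mathrm{Im}\,V\cap\mathrm{Ker}\,U$ in $\mathrm{Im}\,V$, and a complement $E_2$ of $\mathrm{Im}\,V+\mathrm{Ker}\,U$ in $\R^H$.
Then $U$ maps $E_1$ isomorphically onto $\mathrm{Im}\,W_0$.
In a suitable basis adapted to $\R^H=E_1\oplus\mathrm{Ker}\,U\oplus E_2$,
\[
U=\begin{bmatrix}U_0&0&U'\end{bmatrix},\qquad V=\begin{bmatrix}V_0\\V'\\0\end{bmatrix}.
\]
Rescaling the last two summands makes $U'$ and $V'$ arbitrarily small.
For $(U_1,V_1)$ we have $E_2=0$ and $V'=0$.
Hence the closure of every orbit of real factorizations contains $(U_1,V_1)$, and so every such orbit meets the interior of $\Theta$.
Thus each local RLCT of the unconstrained model occurs at an interior point of $\Theta$, and $\lambda\leq\lambda_{\MF}$.
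\end{proof}

\subsection{Tightness of the known bounds}

For admissible $W_0$ and $H=H_0$, the results of~\cite{AW,HME} give
\[
\lambda_{\MF}\leq\lambda\leq\overline\lambda=\frac{H(M+N-H)}2 .
\]
In addition, \cite[Lemma 4.4]{HME} expresses $\lambda$ through the ranks of $U_0$, $V_0$ and $W_0$, under the convention that the interior point $(U_0,V_0)$ minimizes the local RLCT.
Our examples show that this convention is a real restriction.
Every zero with $\rank V=r$ lies on the boundary of $\Theta$, by Lemmas~\ref{lem_local} and~\ref{lem_rigid} with $\eps=0$ and by (P4).
Hence every interior zero has local RLCT at least $M(r+1)/2>\lambda$.
The bound $\overline\lambda$ is not affected.

The next result shows that no efficient method can locate $\lambda$ between the two bounds.
Here $\exists\R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations over $\R$.

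\begin{prop}\label{prop_bounds}
Fix $0<\theta<1/2$.
Given a positive integer factorization of $W_0$ with inner dimension $H=H_0=r+1$, it is $\exists\R$-hard to distinguish between
\[
\lambda\leq\lambda_{\MF}+\theta(\overline\lambda-\lambda_{\MF})
\qquad\text{and}\qquad
\lambda\geq\overline\lambda-\theta(\overline\lambda-\lambda_{\MF}).
\]
\end{prop}

\begin{proof}
It is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $\Omega=[1/2,2]^d$~\cite{AAM}.
Write the system as $f=0$, and apply the construction with $k=0$ and $M\geq H+H(M_1+N)/\theta$.
Lemmas~\ref{lem_pos}--\ref{lem_rigid} do not require $f$ to have a zero.
So we obtain a positive factorization with $H=H_0=r+1$ in either case.

Since $M+r>N+H$, the formula of~\cite{AW} reads $2\lambda_{\MF}=Mr+H(N-r)$.
Hence $2(\overline\lambda-\lambda_{\MF})=M-H$.
If $f$ has a zero, then~\eqref{eq_dom} gives $2(\lambda-\lambda_{\MF})\leq H(M_1+N)\leq\theta(M-H)$.
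If not, Lemmas~\ref{lem_quad}, \ref{lem_local} and~\ref{lem_rigid} show that no zero has $\rank V=r$.
Lemma~\ref{lem_basic}(2) then gives $2\lambda\geq MH$, so $2(\overline\lambda-\lambda)\leq HN\leq\theta(M-H)$.
\end{proof}

\subsection{Hardness of approximating the generalization error}

In Proposition~\ref{prop_bounds} the ratio $\overline\lambda/\lambda_{\MF}$ is close to $1$.
When the non-negative rank may be much larger than the rank, the same tools give a polynomial gap.
By~\eqref{eq_G}, this is a gap in the leading term of the generalization error.

\begin{thm}\label{thm_approx}
Given positive rational matrices $U_0,V_0$ of inner dimension $H$ with an admissible product $W_0$, it is NP-hard to compute a number $\hat\lambda$ such that $\lambda\leq\hat\lambda\leq H^{1/5}\lambda$.
\end{thm}

The proof joins two blocks.
The first needs one term fewer when a given instance is solvable.
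In the second, one extra term lowers the rank of $V$ drastically.
For the second block we use the rectangle covering argument~\cite{Yannakakis} on Kronecker powers, in the manner of~\cite{DHS}, of the standard $4\times4$ example in~\cite{Cohen}.

\begin{proof}
We reduce from the NP-complete problem of deciding whether given integers $n_1,\ldots,n_s$ have a non-empty subfamily with sum zero (subset sum~\cite{Karp}).
We may assume that $s$ is large.
A number is called \emph{sufficiently small} if it equals $2^{-\pi}$, where $\pi$ is a sufficiently large polynomial in the input length.

\emph{The first block.}
Consider the polynomials $\pm(x_i^2-x_i)$, $\pm\sum_i n_ix_i$ and $\sum_ix_i-1$.
The instance is solvable if and only if they are all non-negative at some point.
If it is unsolvable, they cannot even all exceed minus a sufficiently small number, as one sees by rounding to $\{0,1\}^s$.

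Rescale these polynomials and apply the construction of Section~\ref{sec_proof}, omitting $+$, $-$, $\Gamma$ and the appended rows.
Thus $\cV=\cF=\cI$, $T=I$, $L=\R^{\cI}$, and $\nu$ plays the role of $H$.
Only (R1), (R4), (C1), (C4) and (C5) remain.
Inequalities~\eqref{eq_feasible} and Lemma~\ref{lem_rigid} hold with the same proofs, since there are no ordinary or special pairs.
The matrix $W_1=AB$ is positive because $\gamma\leq\delta^2$.
It has the following properties.
\begin{itemize}
\item[(a)] $W_1$ has an explicit non-negative factorization with $\nu+1$ non-zero terms.
\item[(b)] If the instance is solvable, then $W_1$ has one with $\nu$ non-zero terms.
\item[(c)] Let $\eps_0$ be sufficiently small. A non-negative product $UV$ with $|UV-W_1|\leq\eps_0$ has at least $\nu$ terms, and at least $\nu+1$ if the instance is unsolvable.
\end{itemize}
For (a), only the last polynomial has a constant term.
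So all columns of $B$ but one are non-negative, and we use a separate term for the remaining column of $W_1$.
For (b), take $W_1=(AQ(x))(P(x)B)$ with $x\in\cX_0$.

For (c), let $U'$ and $V'$ be the parts of $U$ and $V$ corresponding to (R1) and (C1).
Then $U'V'=I+O(\delta)$, so there are at least $\nu$ terms.
Suppose that there are exactly $\nu$.
As in the proof of Lemma~\ref{lem_local}, after permuting and rescaling, $G=V'(I+\delta J)^{-1}$ has unit diagonal and equals $I+O(\delta)$.
Then also $U'=I+O(\delta)$.
The columns (C1) of $UV$ give $UG=A+O(\eps_0)$.
Its rows (R1) then give $U'V=U'GB+O(\eps_0)$, so $GB\geq-O(\eps_0)$.
By Lemma~\ref{lem_rigid}, some $x$ has $g(x)\geq-O(\eps_0)$ for all $g$, and hence the instance is solvable.

\emph{The second block.}
Let $S_0$ be the $4\times4$ circulant matrix with first row $(1,1,0,0)$.
It has rank $3$, and each of its all-ones submatrices has at most two entries.
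Let $j$ be the least integer with $3^j\geq\nu+2$, and put $\rho=4^j$.
The Kronecker power $S=S_0^{\otimes j}$ has order $\rho$, rank $3^j$, and $8^j$ ones.
An all-ones submatrix of $S$ is contained in the product of its projections to the factors, so it has at most $2^j$ entries.
Hence at least $\rho$ such submatrices are needed to cover the ones of $S$, and a cover by exactly $\rho$ of them is a partition.
Let $W_2$ be $S$ with the extra row
\[
z=(1,\mu,\ldots,\mu^{\rho-1}),\qquad\mu=\rho!+1 .
\]

\emph{The instance.}
Let $X$ be the block diagonal matrix with blocks $W_1$ and $W_2$.
Put $H=\nu+1+\rho$ and $W=(I+tJ)X(I+tJ)$, where $t$ is sufficiently small and is chosen after $\eps_0$.
Obtain $W_0$ from $W$ by repeating a row until $M\geq HN$.
A non-negative factorization of $X$ with non-zero terms yields a positive factorization of $W_0$, with the same number of terms and the same $\rank V$.
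We let $(U_0,V_0)$ come from (a) and from $W_2=W_2I$.
It has $H$ terms and is computed in polynomial time.

If the instance is solvable, we can use (b) and $W_2=IW_2$ instead.
This also has $H$ terms, and $\rank V\leq\nu+3^j+1$.
By Lemma~\ref{lem_basic}(3),
\begin{equation}\label{eq_yes}
2\lambda\leq M(\nu+3^j+1)+HN\leq2\cdot3^jM .
\end{equation}

Now let $W=UV$ be any non-negative factorization with at most $H$ terms.
Discard the zero terms, and rescale each term $u_hv_h^\top$ so that $|u_h|=|v_h|\leq|W|^{1/2}$.
Put $\eta=|W-X|^{1/2}$, and obtain $\tilde u_h,\tilde v_h$ by replacing all entries that are at most $\eta$ by zero.
We write $\tilde O(\eta)$ for a quantity bounded by $\eta$ times $2$ to a polynomial in the input length, where the polynomial does not depend on $t$.
Then
\[
\sum_h\tilde u_h\tilde v_h^\top=X+\tilde O(\eta).
\]
Every non-zero entry of a truncated term exceeds $|W-X|$, so it lies in the support of $X$.
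Hence each non-zero truncated term belongs to one of the two blocks.
The second block contains at least $\rho$ terms, and (c) applies to the first.
It follows that $H_0=H-1$ if the instance is solvable, and $H_0=H$ otherwise.
These values are attained by positive factorizations, obtained from (b) or (a) together with $W_2=W_2I$.
So $W_0$ is admissible in both cases.

Suppose that the instance is unsolvable.
Then the second block contains exactly $\rho$ terms, and their supports partition the ones of $S$.
For each of these terms, let $y_h\in\{0,1\}^\rho$ indicate the support of $\tilde v_h$, and choose a row $i$ of $S$ in the support of $\tilde u_h$.
Since each one of $S$ is covered once, $(\tilde u_h)_i\tilde v_h=y_h+\tilde O(\eta)$ on the second block.
In particular, $1/(2|W|^{1/2})\leq(\tilde u_h)_i\leq|W|^{1/2}$.
The last row of $X$ now shows that $z$ is within $\tilde O(\eta)$ of the row space of the $\rho\times\rho$ matrix $Y$ with rows $y_h^\top$.

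If $Y$ were singular, Cramer's rule would give an integer vector $\xi\neq0$ with $Y\xi=0$ and $|\xi|\leq\rho!$.
Then $z\xi=\tilde O(\eta)$.
But $z\xi$ is a non-zero integer, because the first non-zero entry of $\xi$ is not divisible by $\mu$.
This is a contradiction for sufficiently small $t$, so $|\det Y|\geq1$.
Up to row scaling, $V$ has a submatrix $Y+\tilde O(\eta)$, which is therefore non-singular.
Thus every zero has $\rank V\geq\rho$, and Lemma~\ref{lem_basic}(2) gives
\begin{equation}\label{eq_no}
2\lambda\geq4^jM .
\end{equation}

The ratio of the bounds~\eqref{eq_no} and~\eqref{eq_yes} is $(4/3)^j/2$.
Since $H\leq2\cdot4^j$ and $4/3>4^{1/5}$, this exceeds $H^{1/5}$ for large $s$.
Hence $\hat\lambda$ decides the instance.
\end{proof}

\section{Conclusion}\label{sec_conc}

For true matrices with a positive minimal factorization, the Bayesian asymptotics of NMF change abruptly with the gap between the two ranks.
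If $H_0=r$, the formula for unconstrained matrix factorization holds for every inner dimension.
If $H_0=r+1$, the RLCT and the multiplicity of every polynomial model occur, up to an explicit half-integer shift, with any number of redundant components.
In general, the RLCT cannot be approximated within a factor $H^{1/5}$ in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

The matrices that we construct are special: they have many more rows than columns, and their rank grows with $f$.
Our results therefore do not exclude exact formulas for small ranks or for generic true matrices.
We have also treated only positive priors, and not gamma priors with general shape parameters.

\end{document}
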